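\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\bP{\mathbb{P}}
\def\bE{\mathbb{E}}
\def\bT{\mathbb{T}}
\def\mE{\mathcal{E}}
\def\mH{\mathcal{H}}
\def\mA{\mathcal{A}}
\def\mP{\mathcal{P}}
\def\one{\mathbf{1}}
\newcommand{\real}{\mathbb{R}}
\allowdisplaybreaks

\title{Iterated Localized Conformal Prediction:\\
Coverage on Every Subgroup at a Fixed Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized conformal prediction replaces a conformal score by its local rank. The local rank is again a score, and we ask what happens when the replacement is repeated. For every symmetric localizer, the iteration stops after finitely many rounds, and each round has finite-sample marginal coverage. For a fixed continuous localizer, we show that iteration gives asymptotically exact coverage on every measurable subgroup, for all continuous scores having finite mutual information with the features, if and only if the localizer is positive definite. No smoothness is required, and the bandwidth does not shrink. The proof rests on an entropy inequality for local ranks. Under smoothness assumptions, we also show that $k$ rounds reduce the bias at bandwidth $h$ to $O(h^{2k})$, and we give conditions for convergence to the oracle prediction set at a fixed bandwidth.
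\end{abstract}

\section{Introduction}
\label{sec:intro}

Conformal prediction (CP) turns a score function into a prediction set with guaranteed coverage \citep{vovk}. Suppose that $Z_i=(X_i,Y_i)\in\real^p\times\real$, $i=1,\ldots,n+1$, are i.i.d., and that $Y_{n+1}$ is to be predicted. By ranking the scores $V_i=V(Z_i)$, CP produces a set with
\begin{equation}
\label{eq:marginal}
\bP\{Y_{n+1}\in C(X_{n+1})\}\geq\alpha ,
\end{equation}
where $\alpha\in(0,1)$ is the target coverage. Within a subgroup $\{X_{n+1}\in A\}$, the coverage can be far from $\alpha$.

Localized conformal prediction (LCP), introduced by \citet{guan}, compares each score mainly with the scores of nearby samples. The comparison is weighted by a localizer, such as $H(x,x')=e^{-\|x-x'\|/h}$. Guan proved that LCP satisfies (\ref{eq:marginal}), and that its conditional coverage tends to $\alpha$ if the conditional law of the score is Lipschitz in $x$ and $h\to0$ at a suitable speed. \citet{hore} proposed a randomized variant, whose coverage on regular subgroups approaches the target as $h\to0$. \citet{min} bound the conditional coverage error of both methods by $h+(nh^p)^{-1/2}$, up to logarithms. \citet{conrad} give high-probability bounds for the randomized variant, with bias $h^\beta$ for a H\"older exponent $\beta\leq1$. In all of these results, heterogeneity is removed by shrinking the bandwidth.

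The construction of LCP suggests another route. It accepts any score, and it amounts to running CP on a new score, the local rank \citep[Section 6.3]{hore}. We may therefore feed LCP its own output. Does this process settle down, and does it remove the heterogeneity that one round leaves behind? We call the process iterated LCP (ILCP).

A small example shows what to hope for. Let $X$ be uniform on $\{0,1\}$, let $H(0,1)=\omega\in(0,1)$, and let the score have distribution function $t\pm\theta t(1-t)$ on $[0,1]$ in the two groups. As $n\to\infty$, the two conditional coverages after $k$ rounds tend to
\begin{equation}
\label{eq:example}
\alpha\pm\theta\alpha(1-\alpha)\Big(\frac{2\omega}{1+\omega}\Big)^k+O(\theta^2);
\end{equation}
see Remark \ref{rem:sharp}. Here $k=0$ is CP and $k=1$ is LCP. To first order, each round removes a fixed fraction of the error.

In this linear approximation, ILCP is the twicing of \citet{tukey}, or $L_2$ boosting of a kernel smoother \citep{buhlmann,dimarzio}. That linear iteration is known to reduce bias and to need a positive definite kernel \citep{cornillon}. ILCP itself is nonlinear, and in a finite sample it moves among the orderings of the data, so spectral arguments do not describe its global behavior. We use an energy and an entropy instead. The energy has the same form as those used for histogram equalization of images \citep{sapiro,bertalmio,bergerhoff}. Entropy was used to study a different iterated transformation by \citet{chen}, and our entropy inequality is related to the maximum diversity theorem of \citet{leinster}.

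Conditional guarantees are also available outside the LCP framework, by fitting a model to the score. \citet{gibbs} use penalized kernel quantile regression and obtain finite-sample guarantees over a class of covariate shifts. \citet{chernozhukov} use a consistent estimate of the conditional distribution function. ILCP uses only one fixed set of nonnegative weights, and the estimate of the conditional distribution given by those weights is in general inconsistent.

Our results are the following.
\begin{itemize}
\item For every symmetric localizer, each round satisfies (\ref{eq:marginal}) and lowers an explicit coverage error, and the iteration terminates (Theorem \ref{thm:finite}).
\item At a fixed bandwidth, ILCP has asymptotically exact coverage on every subgroup exactly when the localizer is positive definite (Theorem \ref{thm:main}). It may be run to termination, so no stopping rule has to be tuned. In the population, the squared coverage error after $k$ rounds is $O(1/k)$, and this order is sharp (Theorem \ref{thm:entropy} and Remark \ref{rem:sharp}).
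\item For smooth periodic problems, $k$ rounds replace the bias $h$ in the bounds above by $h^{2k}$ (Theorem \ref{thm:rate}). For analytic ones, the rounds converge to the oracle set at every sufficiently small fixed $h$ (Theorem \ref{thm:uniform} and Corollary \ref{cor:uniform}).
\end{itemize}
The proofs are in the appendices.

\section{ILCP: Localizing the localized score}
\label{sec:ilcp}

\subsection{Notations}

Write $N=n+1$. The score function $V(\cdot)$ is fixed, for instance because it was trained on separate data. A localizer is a fixed measurable function $H$ with values in $[0,1]$ and $H(x,x)=1$. We always take $H$ to be symmetric. Put
\[
H_{ij}=H(X_i,X_j),\qquad B_i=\sum_{j=1}^NH_{ij},\qquad p^H_{ij}=H_{ij}/B_i .
\]
For $u\in\real^N$, let $Q(\alpha;u)$ be its $\lceil\alpha N\rceil$-th smallest entry.

Fix a candidate response $y$ and set $Z_N=(X_N,y)$. Let $\prec_0$ order the indices by increasing $V_i$, with ties broken by independent uniform variables. For $k\geq0$, define the local ranks
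\begin{equation}
\label{eq:round}
R^{k+1}_i=\sum_{j=1}^Np^H_{ij}\one_{j\prec_k i},\qquad i=1,\ldots,N,
\end{equation}
and let $\prec_{k+1}$ order the indices by increasing $R^{k+1}_i$, with ties broken by $\prec_k$. The ILCP set after $k\geq1$ rounds is
\[
C_k(X_N)=\{y:R^k_N\leq Q(\alpha;R^k)\}.
\]
When the scores are distinct, $C_1$ is the LCP set of \citet{guan}. Indeed, $V_i$ is at most the weighted $\tilde\alpha$-quantile at $X_i$ if and only if $R^1_i<\tilde\alpha$, and Guan's level $\tilde\alpha$ is the first partial sum of weights above $Q(\alpha;R^1)$.

\subsection{Marginal coverage and termination}

To measure the coverage error at all levels at once, define for $u,u'\in[0,1]$
\begin{equation}
\label{eq:kappa}
\kappa(u,u')=\int_0^1(\one_{u\leq t}-t)(\one_{u'\leq t}-t)\,dt
=\frac13+\frac{u^2+u'^2}{2}-\max(u,u').
\end{equation}
Then $|\kappa|\leq1/3$, and $\kappa$ is $1$-Lipschitz in each argument. For $u\in[0,1]^N$, set
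\[
\hat\mE(u)=\frac1{N^2}\sum_{i,j}H_{ij}\kappa(u_i,u_j),\qquad
\hat L(u)=\hat\mE(u)+\frac1{N^2}\sum_iu_i .
\]
These two quantities differ by at most $1/N$. If $H$ is the reproducing kernel of a Hilbert space $\mH$, then
\begin{equation}
\label{eq:dual}
\hat\mE(u)=\int_0^1\sup_{\|f\|_\mH\leq1}\Big\{\frac1N\sum_if(X_i)(\one_{u_i\leq t}-t)\Big\}^2dt .
\end{equation}
Thus $\hat\mE$ is the squared coverage error under the worst weighting $f$, averaged over the level.

\begin{theorem}
\label{thm:finite}
Let $H$ be any symmetric localizer.
\begin{itemize}
\item[(i)] If $k\geq0$ and $u\in[0,1]^N$ is non-decreasing along $\prec_k$, then
\[
\hat L(R^{k+1})\leq\hat L(u)-\frac1{N^2}\sum_iB_i(R^{k+1}_i-u_i)^2 .
\]
\item[(ii)] The sequence $(R^k,\prec_k)$ is eventually constant. We denote the final ranks and set by $R^\infty$ and $C_\infty$.
\item[(iii)] For every distribution of the data and every $1\leq k\leq\infty$, the set $C_k$ satisfies (\ref{eq:marginal}).
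\end{itemize}
\end{theorem}

In (i) we may take $u=R^k$ when $k\geq1$, or the global ranks used by CP when $k=0$. So LCP is the first step of a descent method. The function $\hat L$ is not convex, however, and descent alone does not say that the final error is small.

\section{ILCP with a fixed localizer}
\label{sec:fixed}

\subsection{An entropy inequality for local ranks}

Let $Z=(X,Y)$ be a generic sample and $V=V(Z)$. Primes denote independent copies.

\begin{assumption}
\label{ass:basic}
(i) The law $\mP_X$ has compact support $S$, and $H$ is bounded away from zero on a neighborhood of the diagonal of $S\times S$. (ii) The distribution function $F$ of $V$ is continuous, and the mutual information $I(V;X)$ is finite.
\end{assumption}

Part (ii) holds, for example, if $V$ is bounded and has a bounded conditional density. It allows the conditional law to depend on $x$ in a merely measurable way. Define
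\[
D(x)=\bE H(x,X),\qquad Kf(x)=\frac{\bE\{H(x,X)f(X)\}}{D(x)},\qquad d_0=\inf_{x\in S}D(x).
\]
Covering $S$ by finitely many small balls shows that $0<d_0\leq1$. On functions of $(x,t)$, the operator $K$ acts on $x$.

For a score $U=U(Z)\in[0,1]$ with conditional distribution function $G(x,t)=\bP(U\leq t\mid X=x)$, the population local rank and coverage error are
\[
U^+=KG(X,U),\qquad \mE(U)=\bE\{H(X,X')\kappa(U,U')\}.
\]
The population version of (\ref{eq:round}) is $U_0=F(V)$ and $U_{k+1}=U_k^+$. By Lemma \ref{lem:round}, each $U_k$ has a conditional density $g_k(x,t)$. Write $G_k$ and $\bar G_k$ for its conditional and marginal distribution functions, $\tau_k$ for its $\alpha$-quantile, and $e_k(x,t)=G_k(x,t)-t$. Wherever $KG_k(x,\cdot)$ has a positive derivative,
\begin{equation}
\label{eq:recursion}
G_{k+1}(x,KG_k(x,t))=G_k(x,t),\quad\text{that is,}\quad
e_{k+1}(x,t+Ke_k(x,t))=(e_k-Ke_k)(x,t).
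\end{equation}

We call $H$ \emph{positive semidefinite} if $\bE\{H(X,X')f(X)f(X')\}\geq0$ for all bounded measurable $f$. We call it \emph{positive definite} if, in addition, equality forces $f(X)=0$ almost surely. The exponential and Gaussian localizers have positive Fourier transforms, so they are positive definite for every $h$ and every $\mP_X$. A continuous positive semidefinite $H$ is the reproducing kernel of a space $\mH$ of continuous functions on $S$.

The entropy we use is
\[
J(U_k)=\bE\{D(X)\log g_k(X,U_k)\}.
\]
It is a weighted average of the Kullback--Leibler divergences of the conditional laws of $U_k$ from the uniform law. In particular $J(U_k)\geq0$, and $J(U_0)\leq I(V;X)$ because $D\leq1$.

\begin{theorem}
\label{thm:entropy}
Suppose that Assumption \ref{ass:basic} holds, and that $H$ is continuous and positive semidefinite. Then, for all $k\geq0$,
\begin{equation}
\label{eq:entropy}
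J(U_{k+1})\leq J(U_k)-d_0\,\mE(U_k)
\qquad\text{and}\qquad
0\leq\mE(U_k)\leq\frac{I(V;X)}{d_0(k+1)} .
\end{equation}
\end{theorem}

Each round spends entropy in proportion to the current coverage error, and only $I(V;X)$ is available. This prevents the descent from stalling at a positive error.

\begin{remark}
\label{rem:sharp}
The order $1/k$ cannot be improved. In the example of Section \ref{sec:intro}, $D=(1+\omega)/2$, and $K$ multiplies the function $\pm1$ by $\lambda=(1-\omega)/(1+\omega)$. For fixed $k$ and $\theta\to0$, Lemma \ref{lem:round} gives $g_k=1+O(\theta)$. Then (\ref{eq:recursion}) gives $e_k=\pm\theta(1-\lambda)^kt(1-t)+O(\theta^2)$, which with Lemma \ref{lem:track} proves (\ref{eq:example}). Since $I(V;X)\sim\theta^2/6$, the ratio $\mE(U_k)/I(V;X)$ tends to $D\lambda(1-\lambda)^{2k}/5$. For $\lambda=1/(2k+1)$ this is at least $1/\{10e(2k+1)\}$, while $d_0\geq1/2$.
\end{remark}

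\subsection{Coverage on every subgroup and the choice of H}

We now return to the sample. Given $\mP_X$, we call $H$ \emph{consistent under iteration} if
\begin{equation}
\label{eq:subgroup}
\lim_{n\to\infty}\bP\{Y_{n+1}\in C_{k_n}(X_{n+1})\mid X_{n+1}\in A\}=\alpha
\end{equation}
for every law of $V$ given $X$ satisfying Assumption \ref{ass:basic}(ii), every $\alpha\in(0,1)$, every measurable $A$ with $\mP_X(A)>0$, and every sequence $k_n\to\infty$. The choice $k_n=\infty$ is included.

\begin{theorem}
\label{thm:main}
Suppose that Assumption \ref{ass:basic}(i) holds. A continuous localizer is consistent under iteration if and only if it is positive definite. Positive definiteness is necessary even without continuity.
\end{theorem}

For example, take $H(x,x')=e^{-\|x-x'\|/h}$ with any $h>0$, and iterate until the ranks stop changing. The resulting set has asymptotic coverage $\alpha$ on every subgroup, including those whose diameter is much smaller than $h$.

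The box localizer $\one_{|x-x'|\leq h}$ behaves differently. Let $X$ be uniform on $[0,1]$ and $h<1$. Choose three short intervals such that the middle one is within distance $h$ of the other two, while those two are more than $h$ apart. A function with integrals $1,-1,1$ on these intervals has quadratic form $3-4<0$. Hence this localizer is not consistent under iteration.

\section{Local behavior of ILCP}
\label{sec:local}

Theorem \ref{thm:main} concerns sets of positive probability. With smoothness, we can also describe ILCP at a single feature value. Let $W(x,y)=G_0(x,U_0(x,y))$ be the conditional rank of the score. The oracle set at level $a$ is
\[
C^*_a(x)=\{y:W(x,y)\leq a\}.
\]
In this section, $S$ is the cube $[0,1]^p$ or the torus $\bT^p=\real^p/\mathbb Z^p$, and $X$ has a density $p_X$ bounded above and away from zero. On the cube we use $H(x,x')=e^{-\|x-x'\|/h}$. On the torus we use its periodization, $H(x,x')\propto\sum_{z\in\mathbb Z^p}e^{-\|x-x'+z\|/h}$, scaled so that $H(x,x)=1$. Assumption \ref{ass:basic} remains in force. The earlier results hold on the torus with the same proofs.

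\medskip
\noindent{\bf A fixed number of rounds.} Each round gains two orders in the bandwidth.

\begin{theorem}
\label{thm:rate}
Let $S=\bT^p$ and $k\geq1$. Suppose that $p_X\in C^{2k}(S)$, that $G_0\in C^{2k}(S\times[0,1])$, and that $\partial_tG_0>0$ on $S\times[0,1]$. There is a constant $C$ such that the following holds for all $x_0\in S$, $n\geq2$ and $h\leq1$ with $nh^p\geq\log n$. With probability at least $1-C/n$ over the calibration set,
\[
C^*_{\alpha-\rho}(x_0)\subseteq C_k(x_0)\subseteq C^*_{\alpha+\rho}(x_0),
\qquad \rho=C\Big(h^{2k}+\sqrt{\frac{\log n}{nh^p}}\Big).
\]
\end{theorem}

The choice $h=(\log n/n)^{1/(4k+p)}$ gives $\rho=O\{(\log n/n)^{2k/(4k+p)}\}$, the usual nonparametric rate for $2k$ derivatives. The exponent approaches $1/2$ as $k$ grows. The bounds of \citet{min} and \citet{conrad}, which use at most one derivative, give at best the exponent $1/(p+2)$.

\medskip
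\noindent{\bf A fixed bandwidth.} Once the remaining error is small in an analytic norm, further rounds remove it uniformly in $x$. This needs neither a smooth density nor a boundary correction. Let $W^s$ be the $L^2$ Sobolev space of order $s$ on $S$.

\begin{theorem}
\label{thm:uniform}
Fix $h>0$ and $s>p/2$. There is $c=c(\mP_X,h,s)>0$ with the following property. Suppose that, for some $j\geq0$ and $0<r<\min(\alpha,1-\alpha)$,
\begin{equation}
\label{eq:small}
e_j(x,\alpha+z)=\sum_{l\geq0}a_l(x)z^l\quad\text{for }|z|<r,
\qquad \sum_{l\geq0}\|a_l\|_{W^s}r^l\leq cr .
\end{equation}
Then
\begin{equation}
\label{eq:oracle}
\lim_{k\to\infty}\sup_{x\in S}|G_k(x,\tau_k)-\alpha|=0,\qquad
\lim_{k\to\infty}\lim_{n\to\infty}\bP\{Y_N\in C_k(X_N)\,\triangle\,C^*_\alpha(X_N)\}=0 .
\end{equation}
\end{theorem}

With $j=0$, condition (\ref{eq:small}) asks for mild heterogeneity. On the torus, the first few rounds establish the condition even when the heterogeneity is large.

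\begin{corollary}
\label{cor:uniform}
Let $S=\bT^p$ and $p_X\in C^\infty(S)$. Suppose that $G_0$ is real analytic on $S\times[0,1]$, with $\partial_tG_0>0$ there. Then there is $h_0>0$ such that (\ref{eq:oracle}) holds for every fixed $h<h_0$.
\end{corollary}

\section{Discussion}

LCP can be read as one step of an algorithm that makes the score independent of the features. When the algorithm is continued, the bandwidth ceases to matter for asymptotic subgroup coverage, and the positive definiteness of the localizer becomes decisive. This is a reason to prefer the exponential localizer of \citet{guan} to a box.

Several questions remain open. Theorem \ref{thm:main} gives no rate in $n$. We have not shown that (\ref{eq:oracle}) holds for every law with finite mutual information, nor that $C_\infty$ approaches the oracle set. The limits in (\ref{eq:oracle}) cover only numbers of rounds that grow slowly enough with $n$.

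Computation also deserves further work. The ranks depend on $y$ only through the position of the test sample in $\prec_0$, so $C_k(X_N)$ can be found in $O(kn^3)$ operations. For $k\geq2$, we do not know that the accepted scores form an interval. Our proof bounds the number of rounds before termination only by $N!$, and we have not studied the method numerically.

\appendix

\section{Supplemental lemmas}
\label{app:lemmas}

We state five lemmas here, use them in Appendix \ref{app:main}, and prove them in Appendix \ref{app:lemmaproofs}. Assumption \ref{ass:basic} is in force. The first lemma describes one round in the population.

\begin{lemma}
\label{lem:round}
Suppose that the score $U\in[0,1]$ has a conditional density $g$. Then $Kg(X,U)>0$ almost surely, and $U^+$ has a conditional density $g^+$ with
\[
g^+(X,U^+)=\frac{g(X,U)}{Kg(X,U)}\quad\text{almost surely}.
\]
Moreover, $\mE(U^+)\leq\mE(U)$.
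\end{lemma}

The second lemma is a form of the Schur test. For finite $S$ and $u=1$, its left side is the diversity of order zero, whose maximum is determined by \citet{leinster}.

\begin{lemma}
\label{lem:schur}
Let $H$ be continuous and positive semidefinite, let $\nu$ be a finite measure on $S$, and let $b(x)=\int H(x,x')\,\nu(dx')$. Then $\int u^2/b\,d\nu\leq\|u\|_\mH^2$ for every $u\in\mH$.
\end{lemma}

The third lemma compares the sample with the population over a fixed number of rounds.

\begin{lemma}
\label{lem:track}
Fix $H$ and $1\leq k<\infty$. As $n\to\infty$, we have $\bE\hat\mE(R^k)\to\mE(U_k)$, and the symmetric difference of the events $\{Y_N\in C_k(X_N)\}$ and $\{U_k(Z_N)\leq\tau_k\}$ has probability tending to zero.
\end{lemma}

The last two lemmas are needed only for Theorem \ref{thm:uniform} and its corollary.

\begin{lemma}
\label{lem:algebra}
In the setting of Theorem \ref{thm:uniform}, there is a Banach space $(\mA,\|\cdot\|)$, compactly embedded in $C(S)$, such that
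\[
\|fg\|\leq\|f\|\|g\|,\qquad \|f\|_\infty\leq\|f\|\leq M_h\|f\|_{W^s},\qquad
\|f-Kf\|\leq\|f\|-\tfrac12\|Kf\|
\]
for a finite constant $M_h$. The operator $K$ is injective on $C(S)$. If $S=\bT^p$ and $p_X\in C^\infty$, then $M_h=O(h^{-q})$ as $h\to0$, for some finite $q$.
\end{lemma}

For a power series $f=\sum_lf_lz^l$ with coefficients in $\mA$, write $|f|_r=\sum_l\|f_l\|r^l$.

\begin{lemma}
\label{lem:invert}
Suppose that $b=|\delta|_r<r/3$. Then $|\partial_z\delta|_{r-2b}\leq1/2$, and there is a series $\gamma$ with $|\gamma|_{r-3b}\leq b$ and $\gamma(z)=-\delta(z+\gamma(z))$. Every series $f$ satisfies $|f(z+\gamma(z))|_{r-3b}\leq|f|_r$.
\end{lemma}

\section{Proofs of the main results}
\label{app:main}

\subsection{Proof of Theorem \ref{thm:finite}}

By (\ref{eq:kappa}), the symmetry of $H$, and $H_{ii}=1$, every $v\in[0,1]^N$ satisfies
\[
N^2\hat L(v)=\frac13\sum_iB_i+\sum_iB_iv_i^2-2\sum_{i<j}H_{ij}\max(v_i,v_j).
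\]
Write $R=R^{k+1}$. Each unordered pair occurs once in the middle sum below, so
\[
\sum_iB_iR_iv_i=\sum_{j\prec_ki}H_{ij}v_i\leq\sum_{i<j}H_{ij}\max(v_i,v_j),
\]
with equality if $v$ is non-decreasing along $\prec_k$. Therefore
\[
N^2\hat L(v)\leq\frac13\sum_iB_i-\sum_iB_iR_i^2+\sum_iB_i(v_i-R_i)^2,
\]
with equality at $v=u$. Comparing $v=R$ with $v=u$ proves (i).

For $k\geq1$, part (i) shows that $\hat L(R^{k+1})<\hat L(R^k)$ unless $R^{k+1}=R^k$. The vectors $R^k$ take at most $N!$ values, so $R^{k+1}=R^k$ for some $k$. The tie-breaking rule then gives $\prec_{k+1}\,=\,\prec_k$, and nothing changes afterwards. This proves (ii).

Permuting the samples, together with their tie-breaking variables, permutes $R^k$ in the same way. Hence, at $y=Y_N$, the pairs $(X_i,R^k_i)$ are exchangeable. For every measurable $A$,
\begin{equation}
\label{eq:exchange}
\bP\{Y_N\in C_k(X_N),\,X_N\in A\}=\bE\Big[\frac1N\sum_i\one_{X_i\in A}\one_{R^k_i\leq Q(\alpha;R^k)}\Big].
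\end{equation}
Taking $A$ to be the whole space proves (iii).\qed

\subsection{Proof of Theorem \ref{thm:entropy}}

Write $U=U_k$, $g=g_k$ and $\mE=\mE(U)$. Define elements of $\mH$ by
\[
m_s=\bE\{(\one_{U\leq s}-s)H(X,\cdot)\},\qquad
v_t=\int_0^1(\one_{t\leq s}-s)\,m_s\,ds .
\]
The reproducing property gives $\int_0^1\|m_s\|_\mH^2ds=\mE$, so $0\leq\mE\leq1/3$. By Fubini's theorem and the Cauchy--Schwarz inequality,
\begin{equation}
\label{eq:v}
\int_0^1v_t\,dt=0,\qquad \bE v_U(X)=\mE,\qquad
\|v_t\|_\infty^2\leq\|v_t\|_\mH^2\leq\kappa(t,t)\,\mE\leq\frac{\mE}{3}\leq\frac19 .
\end{equation}
The function $D$ also belongs to $\mH$, with $\|D\|_\mH^2=\bE D(X)$. Put
\[
u_t=D+d_0v_t,\qquad w=\frac{u_U(X)}{D(X)}=1+\frac{d_0v_U(X)}{D(X)}\in\Big[\frac23,\frac43\Big].
\]
Apply $\log a\leq a-1$ to $a=w^2/Kg(X,U)$. By Lemma \ref{lem:round},
\begin{equation}
\label{eq:pointwise}
\log g^+(X,U^+)\leq\log g(X,U)-2\log w+\frac{w^2}{Kg(X,U)}-1 .
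\end{equation}

We multiply (\ref{eq:pointwise}) by $D(X)$ and bound the expectations on the right. Since $\log(1+z)\geq z-z^2$ for $|z|\leq1/3$, (\ref{eq:v}) gives
\begin{equation}
\label{eq:gain}
\bE\{D(X)\log w\}\geq d_0\mE-d_0^2\,\bE\frac{v_U(X)^2}{D(X)}\geq\frac23d_0\mE .
\end{equation}
For each $t$, apply Lemma \ref{lem:schur} to $\nu_t(dx)=g(x,t)\mP_X(dx)$, which is finite for almost every $t$. Here $b(x)=D(x)Kg(x,t)$, and so
\begin{align}
\bE\frac{D(X)w^2}{Kg(X,U)}
&=\int_0^1\!\!\int\frac{u_t(x)^2}{D(x)Kg(x,t)}\,\nu_t(dx)\,dt
\leq\int_0^1\|u_t\|_\mH^2dt\notag\\
&=\bE D(X)+d_0^2\int_0^1\|v_t\|_\mH^2dt\leq\bE D(X)+\frac13d_0\mE .
\label{eq:cost}
\end{align}
The cross term vanishes by the first identity in (\ref{eq:v}). If $J(U)<\infty$, all terms on the right of (\ref{eq:pointwise}) are therefore integrable, and (\ref{eq:gain}) and (\ref{eq:cost}) yield
\[
J(U^+)\leq J(U)-\frac43d_0\mE+\frac13d_0\mE=J(U)-d_0\mE .
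\]

Since $J(U_0)\leq I(V;X)<\infty$, induction proves the first part of (\ref{eq:entropy}). Summing it gives $d_0\sum_{j\leq k}\mE(U_j)\leq I(V;X)$. The terms are non-increasing by Lemma \ref{lem:round}, and the second part follows.\qed

\subsection{Proof of Theorem \ref{thm:main}}

\noindent{\bf Sufficiency.} Let $H$ be continuous and positive definite, and write $R=R^{k_n}$. Fix $k\geq1$. Once $k_n\geq k$, Theorem \ref{thm:finite} gives
\[
0\leq\hat\mE(R)\leq\hat L(R)\leq\hat L(R^k)\leq\hat\mE(R^k)+1/N .
\]
Thus $\limsup_n\bE\hat\mE(R)\leq\mE(U_k)$ by Lemma \ref{lem:track}. Letting $k\to\infty$ in Theorem \ref{thm:entropy}, we get $\bE\hat\mE(R)\to0$.

The space $\mH$ is dense in $L^1(\mP_X)$. Otherwise some nonzero bounded $f$ would annihilate $\mH$, and then $\bE\{H(X,X')f(X)f(X')\}=0$. For a measurable set $A$ and $t\in[0,1]$, put
\[
a_A(t)=\frac1N\sum_i\one_{X_i\in A}(\one_{R_i\leq t}-t).
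\]
For every $f\in\mH$, (\ref{eq:dual}) gives
\[
\bE\int_0^1|a_A(t)|\,dt\leq\|f\|_\mH\{\bE\hat\mE(R)\}^{1/2}+\bE|f(X)-\one_{X\in A}| .
\]
By density, the left side tends to zero.

The function $a_A(t)+t$ is non-decreasing and takes values in $[0,1]$. If $a_A(t)=b>0$, then $t+b\leq1$ and $a_A(t+s)\geq b-s$ for $0\leq s\leq b$. If $a_A(t)=-b<0$, then $t\geq b$ and $a_A(t-s)\leq-(b-s)$ for the same $s$. In both cases $\int|a_A|\geq b^2/2$. It follows that $\bE\|a_A\|_\infty\to0$.

The empirical distribution function of $R$ is $t+a_S(t)$. Hence $\hat t=Q(\alpha;R)$ satisfies $|\hat t-\alpha|\leq\|a_S\|_\infty$. By (\ref{eq:exchange}),
\[
\big|\bP\{Y_N\in C_{k_n}(X_N),\,X_N\in A\}-\alpha\mP_X(A)\big|
\leq\bE|a_A(\hat t)|+\bE|\hat t-\alpha|\to0 .
\]
This proves (\ref{eq:subgroup}).

\medskip
\noindent{\bf Necessity.} Let $H$ be consistent under iteration, and take any law satisfying Assumption \ref{ass:basic}(ii). We first pass to the population. Fix $\alpha$ and $A$. By Lemma \ref{lem:track},
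\[
c_{n,k}:=\bP\{Y_N\in C_k(X_N),\,X_N\in A\}\ \longrightarrow\
c_k:=\bP\{\bar G_k(U_k)\leq\alpha,\,X\in A\}.
\]
We claim that $c_k\to\alpha\mP_X(A)$. If not, there are $\varepsilon>0$ and integers $l_1<l_2<\cdots$ with $|c_{l_j}-\alpha\mP_X(A)|\geq2\varepsilon$. Choose $n_1<n_2<\cdots$ such that $|c_{n,l_j}-c_{l_j}|\leq\varepsilon$ for $n\geq n_j$. Setting $k_n=l_j$ for $n_j\leq n<n_{j+1}$ contradicts (\ref{eq:subgroup}).

Since $c_k$ is monotone in $\alpha$ and the limit is continuous, the convergence is uniform in $\alpha$. Substitute $\alpha=\bar G_k(t)$, and approximate bounded functions uniformly by simple ones. For every bounded measurable $\phi$, we obtain
\begin{equation}
\label{eq:weak}
\sup_t\big|\bE[\phi(X)\{G_k(X,t)-\bar G_k(t)\}]\big|\to0 .
\end{equation}
Taking $\phi=H(x,\cdot)$ shows that $\sup_t|KG_k(x,t)-\bar G_k(t)|\to0$ for each $x\in S$. Dominated convergence, followed by (\ref{eq:weak}) with $\phi=D$, now gives
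\begin{align}
\mE(U_k)&=\int_0^1\bE\big[D(X)\{G_k(X,t)-t\}\{KG_k(X,t)-t\}\big]dt\notag\\
&=\bE D(X)\int_0^1\{\bar G_k(t)-t\}^2dt+o(1).
\label{eq:nonneg}
\end{align}

Let $f$ be measurable with $|f|\leq1/2$. Give $V$ the conditional distribution function $t+f(x)t(1-t)$ on $[0,1]$. Its conditional density lies in $[1/2,3/2]$, so Assumption \ref{ass:basic}(ii) holds. The scores $V$ and $U_0$ have the same local rank, so $U_1=V^+$. By Lemma \ref{lem:round}, for all $k\geq1$,
\[
\mE(U_k)\leq\mE(V)=\tfrac1{30}\,\bE\{H(X,X')f(X)f(X')\}.
\]
By (\ref{eq:nonneg}), the right side is nonnegative. Hence $H$ is positive semidefinite.

If the right side is zero, the Cauchy--Schwarz inequality for this quadratic form gives $Kf(X)=0$ almost surely. Then $U_k=V$ for all $k\geq1$, and (\ref{eq:weak}) with $\phi=f$ shows that $f(X)$ has variance zero. Since $K$ preserves constants, $f(X)=Kf(X)=0$ almost surely. Hence $H$ is positive definite.\qed

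\subsection{Proof of Theorem \ref{thm:rate}}

Constants below may depend on $k$, $p_X$ and $G_0$, but not on $n$, $h$, $x_0$ or $y$.

\medskip
\noindent{\bf Bias.} Let $T$ be convolution in $x$ with the probability density proportional to $e^{-\|z\|/h}$ on $\real^p$. This density is even and has second moment $O(h^2)$. Taylor's formula gives $\|Tf-f\|_{C^{m-2}}\leq Ch^2\|f\|_{C^m}$. Since
\[
Kf-f=\frac{\{T(fp_X)-fp_X\}-f\,(Tp_X-p_X)}{Tp_X},
\]
we have, for functions of $(x,t)$ and $2\leq m\leq2k$,
\begin{equation}
\label{eq:taylor}
\|Kf\|_{C^m}\leq C\|f\|_{C^m},\qquad \|f-Kf\|_{C^{m-2}}\leq Ch^2\|f\|_{C^m}.
\end{equation}

Let $\Phi_j(x,t)=(x,KG_j(x,t))$. If $g_j$ is continuous with values in $[1/M,M]$, then so is $Kg_j$. In that case $\Phi_j$ is a bijection of $S\times[0,1]$, and $g_{j+1}\circ\Phi_j=g_j/Kg_j\in[1/M^2,M^2]$. Thus $g_j$ and $Kg_j$ lie in $[1/C,C]$ for $j\leq k$. We claim that
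\begin{equation}
\label{eq:bias}
\|e_j\|_{C^{2(k-j)}}\leq Ch^{2j},\qquad j=0,\ldots,k .
\end{equation}
This is true for $j=0$. If it holds for some $j<k$, then $\Phi_j$ is bounded in $C^{2(k-j)}$ by (\ref{eq:taylor}). So is $\Phi_j^{-1}$, because $Kg_j\geq1/C$. By (\ref{eq:recursion}), $e_{j+1}=(e_j-Ke_j)\circ\Phi_j^{-1}$. The chain rule and (\ref{eq:taylor}) give the claim for $j+1$.

\medskip
\noindent{\bf Sampling error.} Set $Z_N=(x_0,y)$, $u^j_i=U_j(Z_i)$ and $\eta=\{\log n/(nh^p)\}^{1/2}\leq1$. We claim that, with probability at least $1-C/n$,
\begin{equation}
\label{eq:conc}
\Big|\sum_lp^H_{il}\one_{u^j_l\leq t}-KG_j(X_i,t)\Big|\leq C\eta
\quad\text{for all }j<k,\ i\leq N,\ t\in\real\text{ and }y .
\end{equation}
Fix $i$, $j$ and $t\in\{0,1/n,\ldots,1\}$, and condition on $X_i$. The variables $H_{il}\one_{u^j_l\leq t}$ with $l\notin\{i,N\}$ are independent, lie in $[0,1]$, and have mean $D(X_i)KG_j(X_i,t)\leq D(X_i)$. Also $D\geq h^p/C$. By Bernstein's inequality, their sum is within $C\eta nD(X_i)$ of its mean, except with probability $2n^{-3}$. The omitted terms total at most $2\leq C\eta nD(X_i)$, whatever $y$ is. The case $t=1$ controls the denominator $B_i$. A union bound proves (\ref{eq:conc}) on the grid when $\eta$ is below a fixed constant, and for larger $\eta$ it is trivial. Monotonicity in $t$ and the bound $Kg_j\leq C$ extend it to all $t$.

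Put $R^0=u^0$ and $\Delta_j=\max_i|R^j_i-u^j_i|$. Since $R^j$ is non-decreasing along $\prec_j$,
\[
\one_{u^j_l<u^j_i-2\Delta_j}\leq\one_{l\prec_ji}\leq\one_{u^j_l\leq u^j_i+2\Delta_j}.
\]
Sum over $l$ with weights $p^H_{il}$, and use (\ref{eq:conc}) and $u^{j+1}_i=KG_j(X_i,u^j_i)$. This gives $\Delta_{j+1}\leq C\eta+C\Delta_j$. As $\Delta_0=0$, we obtain $\Delta_k\leq C\eta$.

By (\ref{eq:recursion}), $W_i:=W(Z_i)=G_k(X_i,u^k_i)$. Hence (\ref{eq:bias}) gives
\[
\max_i|R^k_i-W_i|\leq C(\eta+h^{2k}).
\]
The variables $W_1,\ldots,W_n$ are i.i.d.\ uniform. By the Dvoretzky--Kiefer--Wolfowitz inequality, with probability at least $1-C/n$ we have $|Q(\alpha;(W_i)_{i\leq N})-\alpha|\leq C\eta$ for every value of $W_N$. Thus $|R^k_N-W_N|$ and $|Q(\alpha;R^k)-\alpha|$ are at most $C(\eta+h^{2k})$ for all $y$. Both inclusions follow.\qed

\subsection{Proof of Theorem \ref{thm:uniform}}

Take $c=1/(12M_h)$. For $k\geq j$, we construct radii $r_k$ and series $f_k$ with coefficients in $\mA$ such that
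\begin{equation}
\label{eq:invariant}
e_k(x,\alpha+z)=f_k(x,z)\ \text{ for real }|z|<r_k,\qquad r_k-6|f_k|_{r_k}\geq r/2 .
\end{equation}
For $k=j$, this holds with $r_j=r$ by (\ref{eq:small}).

Given $f_k$, put $\delta=Kf_k$ and $b_k=|\delta|_{r_k}$. Applying Lemma \ref{lem:algebra} to each coefficient gives $|f_k-\delta|_{r_k}\leq|f_k|_{r_k}-b_k/2$. In particular $b_k\leq2|f_k|_{r_k}$, so $r_{k+1}:=r_k-3b_k\geq r/2$. Take $\gamma$ from Lemma \ref{lem:invert}, and set $f_{k+1}(z)=(f_k-\delta)(z+\gamma(z))$. Then
\begin{equation}
\label{eq:drop}
|f_{k+1}|_{r_{k+1}}\leq|f_k|_{r_k}-b_k/2,
\end{equation}
which preserves the inequality in (\ref{eq:invariant}). For real $|z|<r_{k+1}$, the point $z'=z+\gamma(x,z)$ satisfies $|z'|<r_k-2b_k$ and $z'+\delta(x,z')=z$. The derivative of $KG_k(x,\cdot)$ at $\alpha+z'$ is $1+\partial_z\delta(x,z')\geq1/2$. So (\ref{eq:recursion}) applies, and it gives $e_{k+1}(x,\alpha+z)=f_{k+1}(x,z)$. This completes the construction.

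By (\ref{eq:drop}), $\sum_kb_k<\infty$. The coefficients $f_{k,l}$ of $f_k$ satisfy
\[
\|f_{k,l}\|\leq(r/12)(2/r)^l,\qquad \|Kf_{k,l}\|\leq b_k(2/r)^l .
\]
For fixed $l$, the sequence $(f_{k,l})_k$ is therefore precompact in $C(S)$, and $K$ annihilates each of its limit points. Since $K$ is injective, $f_{k,l}\to0$ uniformly. Dominated convergence in $l$ gives $e_k\to0$ uniformly on $S\times[\alpha-r/4,\alpha+r/4]$. Averaging over $x$ shows that $\tau_k\to\alpha$, and the first limit in (\ref{eq:oracle}) follows.

Given $X$, both $U_k$ and $W$ are non-decreasing functions of $V$. So the events $\{U_k\leq\tau_k\}$ and $\{W\leq\alpha\}$ are nested given $X$, and their symmetric difference has probability $\bE|G_k(X,\tau_k)-\alpha|$. Lemma \ref{lem:track} now gives the second limit.\qed

\subsection{Proof of Corollary \ref{cor:uniform}}

The function $G_0$ extends holomorphically in $t$ to a complex neighborhood of $[0,1]$, smoothly in $x$. Since $K$ acts only on $x$ and $p_X\in C^\infty$, (\ref{eq:taylor}) holds for complex $t$ and for every $m\geq2$.

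We claim that there is $r>0$ with the following property. For each $j\geq1$ and all small enough $h$, the function $e_j$ extends holomorphically in $t$ to the disc $|t-\alpha|\leq(2+1/j)r$, and each of its $C^m$ norms there is $O(h^{2j})$.

Let $t_*(x)$ solve $G_0(x,t_*(x))=\alpha$. The derivative $\partial_tG_0(x,t_*(x))$ is bounded away from zero, and $KG_0-G_0=O(h^2)$ in every $C^m$. By the inverse function theorem and compactness of $S$, there is $r>0$, with $3r<\min(\alpha,1-\alpha)$, such that for small $h$ the map $KG_0(x,\cdot)$ has a holomorphic inverse on $|t-\alpha|\leq3r$ with values near $t_*(x)$. Each derivative of this inverse in $(x,t)$ is bounded uniformly in $h$. Since $e_1=(G_0-KG_0)\circ\Phi_0^{-1}$, the claim holds for $j=1$.

If the claim holds for $j$, then $t\mapsto t+Ke_j(x,t)$ differs from the identity by $O(h^{2j})$ in every $C^m$. For small $h$, it has a holomorphic inverse with bounded derivatives on the next, smaller disc. Then (\ref{eq:recursion}) and (\ref{eq:taylor}) give the claim for $j+1$.

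Take $s=p$. By Cauchy's estimates on the disc of radius $2r$, the sum of norms in (\ref{eq:small}) is $O(h^{2j})$. By Lemma \ref{lem:algebra}, $1/c=12M_h=O(h^{-q})$. Fix $j>q/2$. Then (\ref{eq:small}) holds for all sufficiently small $h$.\qed

\section{Proofs of the supplemental lemmas}
\label{app:lemmaproofs}

\subsection{Proof of Lemma \ref{lem:round}}

Since $H$ is positive near the diagonal, $Kg(\cdot,t)>0$ on the support of the measure $g(x,t)\mP_X(dx)$. By Fubini's theorem, $Kg(X,U)>0$ almost surely. Thus, for almost every $x$, the law $g(x,t)dt$ has density $g/Kg$ with respect to the law $Kg(x,t)dt$. The map $KG(x,\cdot)$ is the distribution function of the latter law. It sends that law to the uniform law, and the quantile function inverts it almost everywhere under that law. The formula for $g^+$ follows.

By (\ref{eq:kappa}), any score $T\in[0,1]$ satisfies
\[
\mE(T)=\tfrac13\bE D(X)+\bE\{D(X)T^2\}-\bE\{H(X,X')\max(T,T')\}.
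\]
Since $U\neq U'$ almost surely, symmetry gives
\[
2\bE\{D(X)U^+T\}=\bE\{H(X,X')(T\one_{U'<U}+T'\one_{U<U'})\}\leq\bE\{H(X,X')\max(T,T')\},
\]
with equality for $T=U$. Comparing $T=U^+$ with $T=U$ gives $\mE(U^+)\leq\mE(U)-\bE\{D(X)(U^+-U)^2\}$.\qed

\subsection{Proof of Lemma \ref{lem:schur}}

For bounded $\psi$, the reproducing property and the inequality $2\psi(x)\psi(x')\leq\psi(x)^2+\psi(x')^2$, together with $H\geq0$, give
\[
\Big(\int u\psi\,d\nu\Big)^2\leq\|u\|_\mH^2\iint H(x,x')\psi(x)\psi(x')\,\nu(dx)\nu(dx')
\leq\|u\|_\mH^2\int\psi^2b\,d\nu .
\]
Take $\psi=u/(b+\varepsilon)$ with $\varepsilon>0$. Then $\psi^2b\leq u\psi$, so $\int u^2/(b+\varepsilon)\,d\nu\leq\|u\|_\mH^2$. Since $b>0$ on the support of $\nu$, we conclude by letting $\varepsilon\downarrow0$.\qed

\subsection{Proof of Lemma \ref{lem:track}}

Write $u^k_i=U_k(Z_i)$ and $\varepsilon_{n,k}=\bE|\one_{2\prec_k1}-\one_{u^k_2<u^k_1}|$. Then $\varepsilon_{n,0}=0$. Suppose that $\varepsilon_{n,k}\to0$ for some $k\geq0$. By exchangeability,
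\[
\bE\Big|\frac{B_1}{N}R^{k+1}_1-\frac1N\sum_jH_{1j}\one_{u^k_j<u^k_1}\Big|\leq\varepsilon_{n,k}.
\]
Given $Z_1$, the law of large numbers shows that the last average tends to $D(X_1)u^{k+1}_1$, and that $B_1/N\to D(X_1)>0$. Hence $R^{k+1}_1-u^{k+1}_1\to0$ in probability, and likewise for sample $2$. By Lemma \ref{lem:round}, $U_{k+1}$ has no atoms. So, with probability tending to one, $R^{k+1}$ and $u^{k+1}$ put samples $1$ and $2$ in the same strict order. In particular $\varepsilon_{n,k+1}\to0$, and these conclusions hold for every round by induction.

Since $\kappa$ is bounded and Lipschitz,
\[
\bE\hat\mE(R^k)=\bE\{H_{12}\kappa(R^k_1,R^k_2)\}+O(1/N)\to\mE(U_k).
\]
Next, $Y_N\in C_k(X_N)$ if and only if $N^{-1}\sum_j\one_{R^k_j<R^k_N}<\alpha$. By exchangeability, the agreement of orders, and the law of large numbers, this average differs from $\bar G_k(u^k_N)$ by $o_P(1)$. The variable $\bar G_k(u^k_N)$ is uniform, and $\{\bar G_k(u^k_N)<\alpha\}=\{u^k_N\leq\tau_k\}$ almost surely. The second assertion follows.\qed

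\subsection{Proof of Lemma \ref{lem:algebra}}

Let $m=(p+1)/2$. The Fourier transform of $e^{-\|z\|/h}$ is a constant multiple of $h^p(1+h^2\|\xi\|^2)^{-m}$. Hence $\mH=W^m$ with equivalent norms. Since the transform is positive, $K$ is injective on $L^2(\pi)$, where $\pi(dx)=D(x)\mP_X(dx)$, and therefore on $C(S)$.

On $L^2(\pi)$, the operator $K$ is a positive self-adjoint contraction with continuous kernel $H(x,x')/\{D(x)D(x')\}$. By Mercer's theorem, the range of $K^{1/2}$ is the reproducing space of this kernel, namely $\{u/D:u\in\mH\}$. As $m>p/2$, the space $W^m$ is an algebra, and it contains $D$ and $1/D$. So the range of $K^{1/2}$ is $W^m$. Let $P_i$, $i\geq0$, be the spectral projection of $K$ onto $(2^{-i-1},2^{-i}]$. We have shown that
\begin{equation}
\label{eq:norms}
\|f\|_{L^2}^2\asymp\sum_i\|P_if\|_{L^2(\pi)}^2,\qquad
\|f\|_{W^m}^2\asymp\sum_i2^i\|P_if\|_{L^2(\pi)}^2 .
\end{equation}

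Fix $\sigma$ with $p/2<\sigma<\min(s,m)$. We use two standard facts.
\begin{itemize}
\item Real interpolation with parameters $(\vartheta,1)$ between vector-valued $\ell^2$ spaces with weights $1$ and $2^{i/2}$ gives the $\ell^1$ space with weights $2^{i\vartheta/2}$ \citep[Theorem 5.6.1]{bergh}.
\item On the cube or torus, $(L^2,W^m)_{\sigma/m,1}$ is the Besov space $B^\sigma_{2,1}$. For $p/2<\sigma<s$, multiplication is bounded on this space, it contains $W^s$ continuously, and it embeds compactly in $C(S)$ \citep{triebel1,triebel3}.
\end{itemize}
The maps $f\mapsto(P_if)_i$ and $(f_i)_i\mapsto\sum_iP_if_i$ exhibit the two spaces in (\ref{eq:norms}) as retracts of those sequence spaces. Hence, for any $\Lambda>0$,
\[
\|f\|=\Lambda\sum_i2^{i\sigma/(2m)}\|P_if\|_{L^2(\pi)}
\]
is an equivalent norm on $\mA=B^\sigma_{2,1}$. Choose $\Lambda$ so large that $\|fg\|\leq\|f\|\|g\|$ and $\|f\|_\infty\leq\|f\|$. In the norm of $L^2(\pi)$,
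\[
\|P_i(f-Kf)\|_{L^2(\pi)}\leq(1-2^{-i-1})\|P_if\|_{L^2(\pi)}
\leq\|P_if\|_{L^2(\pi)}-\tfrac12\|P_iKf\|_{L^2(\pi)} .
\]
Summing over $i$ with the weights above gives the last inequality of the lemma.

Finally, let $S=\bT^p$ and $p_X\in C^\infty$. For $h\leq1$, the function $D/h^p$ is bounded away from zero and bounded in every $C^l$. By the formula for the Fourier transform, the constants in (\ref{eq:norms}) are then $O(h^{-q'})$ for some $q'$. Interpolation preserves such bounds, so $\Lambda$ and $M_h$ can be taken of polynomial size in $1/h$.\qed

\subsection{Proof of Lemma \ref{lem:invert}}

If $b=0$, take $\gamma=0$. Otherwise, the binomial theorem gives $2bl(r-2b)^{l-1}\leq r^l$, and so $|\partial_z\delta|_{r-2b}\leq|\delta|_r/(2b)=1/2$.

Put $r'=r-3b$. The norm $|\cdot|_{r'}$ is complete and submultiplicative, and multiplication by $z$ scales it by $r'$. If $|\gamma|_{r'}\leq b$ and $|\tilde\gamma|_{r'}\leq b$, expanding the powers of $z+\gamma$ and $z+\tilde\gamma$ gives
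\[
|f(z+\gamma)|_{r'}\leq|f|_{r'+b}\leq|f|_r,\qquad
|\delta(z+\gamma)-\delta(z+\tilde\gamma)|_{r'}\leq|\partial_z\delta|_{r'+b}\,|\gamma-\tilde\gamma|_{r'}\leq\tfrac12|\gamma-\tilde\gamma|_{r'} .
\]
Thus $\gamma\mapsto-\delta(z+\gamma)$ is a contraction of the ball $\{|\gamma|_{r'}\leq b\}$ into itself. Its fixed point has the stated properties.\qed

\end{document}
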